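\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{{\rm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcN}{\mathcal N}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{center}
{\Large\bfseries Subgradient Descent Beyond the Stability Threshold\\[3pt]
for Nonsmooth Sample Average Approximation}
\end{center}
\begin{center}
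Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.6em}

\begingroup\small
\noindent We ask what subgradient descent on a nonsmooth sample average approximation (SAA) estimates when its constant step size is too large for the solution to be stable. If the expected objective is symmetric about its minimizer, as in median regression with symmetric errors, no step size is too large. For every step size, the average of $T$ iterates has error $O\{T^{-1}+(p\log n/n)^{1/2}\}$, where $p$ is the dimension and $n$ the sample size. In generic problems the iterates settle near a cycle of period at most two, and an average of three consecutive iterates is asymptotically normal after $O(\log n)$ updates. For median regression with smooth symmetric unimodal errors and a nondegenerate design, step sizes slightly above the threshold give a strictly smaller limiting covariance than exact minimization. At the threshold itself, with or without symmetry, the iterates oscillate with amplitude of order $n^{-1/5}$. The rescaled amplitude converges to the last zero of a Brownian motion with cubic drift. In skewed problems the averaged iterate then has rate $n^{-2/5}$ and a non-Gaussian limit.\par
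\endgroup

\section{Introduction}

A nonsmooth sample objective often has a smooth expectation. \citet{chen2026} use this fact to show that $O(\log n)$ subgradient updates with a constant step size $\eta$ reproduce the sampling distribution of the SAA solution, although the iterates need not converge. Their step sizes lie below the stability threshold
\[
\eta_c=2/\lambda,
\]
where $\lambda$ is the largest eigenvalue of the population Hessian at the solution $\theta^*$. For a piecewise linear loss, $\lambda$ is determined by an unknown density. Exceeding the threshold does not make the method diverge, because the subgradients are bounded. The iterates instead move at a distance of constant order from $\theta^*$. We ask whether they still estimate it, and with what distribution.

Our first result removes the restriction on the step size when the expected objective is symmetric about $\theta^*$. Set $a_n=p\log n/n$. For every $\eta>0$, with high probability,
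\[
\Big|\frac1T\sum_{t<T}\theta^{(t)}-\theta^*\Big|\leq C\Big(\frac1T+\sqrt{a_n}\Big),
\]
simultaneously over $T$, bounded initializations, and subgradient selections. The reason is a reflection. Let $F$ be the expected objective with its minimizer moved to the origin. Changing the sign of every second iterate turns gradient descent on $F$ with step size $\eta$ into gradient descent on $|x|^2-\eta F(x)$ with step size one. The Hessian of this function is below $2I$, so the unit step is a descent step whatever the value of $\eta$.

The reflected population iterates therefore approach a point $w$ in generic problems, and the original iterates alternate near $\theta^*\pm w$. After $O(\log n)$ updates, an average of three consecutive iterates has a linear expansion and a normal limit centered at $\theta^*$. Its score is the mean of the scenario subgradients at the two points of the cycle. This holds for every step size, for almost every choice of units for the covariates and almost every initialization. For isotropic Gaussian covariates we obtain it at every step size above the threshold in growing dimension.

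Instability can improve on exact minimization. Averaging the score over the cycle smooths the kinks of the loss. This lowers the score variance at first order in $|w|$ and changes the Hessian only at second order. The limiting covariance therefore drops by a term of order $(\eta-\eta_c)^{1/2}$ as the step size crosses the threshold. For the center of a normal sample, a step size $6\%$ above the threshold gives a variance $21\%$ below that of the sample median.

At the threshold we dispense with symmetry. In a window of width $n^{-2/5}$ around $\eta_c$, the subgradient increments at distance $\alpha$, of order $\sqrt{\alpha/n}$, balance a restoring term of order $\alpha^3$. The amplitude of the oscillation is then random and of order $n^{-1/5}$, and we identify its limit. In a skewed problem this amplitude displaces the averaged iterate by $n^{-2/5}$. Symmetry thus cannot be dropped from the results above.

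Gradient descent above the threshold has been studied intensively since \citet{cohen2021}. For smooth objectives, \citet{chenbruna2023} and \citet{mulayoff2026} give the criterion for a stable cycle near a minimizer. \citet{litman2026} characterizes these cycles variationally and computes their amplitude and center. Our coefficient $\kappa$ is the one in their criterion, and our potential is a multiple of Litman's reduced functional. Those results on cycles are local and deterministic. We use the global monotonicity of the potential under symmetry and derive sampling distributions. Guarantees for every step size are known for separable logistic regression, where the minimizer is at infinity \citep{wu2023}. With a finite minimizer, long cycles can occur even below the threshold \citep{meng2024}. The closest global result is due to \citet{chotibut2021}. Their interval map is conjugate to the population recursion for a logistic quantile. For large steps, it has an attracting two-cycle at the median and is chaotic at every other level. Our argument applies in every dimension and to nonsmooth sample objectives, which are not themselves symmetric.

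The statistical gain has classical relatives. \citet{mosteller1946} observed that the mean of two symmetric sample quantiles can beat the median, and \citet{fernandes2021} show that convolution smoothing lowers the variance of quantile regression. Here the unmodified algorithm selects the pair of points, and the improvement is in the limiting covariance. Our control of the sample throughout is the increment bound of \citet{chen2026}.

\subsection{Organization and notation}

Section \ref{sec:problem} gives the model and the reflection inequality. Section \ref{sec:any} treats arbitrary step sizes, and Section \ref{sec:near} treats step sizes near the threshold. The Appendix contains all proofs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\B_R$ for the closed ball of radius $R$ about the origin. Constants may depend on the step size and on the constants in the hypotheses, but not on $n$ or $p$. When the model is said to be fixed, neither $p$ nor the distribution of a scenario depends on $n$.

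\section{Problem and regularity conditions}\label{sec:problem}

Let $(Y_i,Z_i)$ be independent copies of $(Y,Z)\in\R\times\R^p$. We consider
\begin{equation}\label{eq:method}
\mcL(\theta)=\frac1n\sum_{i=1}^nf(Y_i-Z_i^\tp\theta)+b^\tp\theta,
\qquad
\theta^{(t+1)}=\theta^{(t)}-\eta\,\partial\mcL(\theta^{(t)}),
\end{equation}
where $\partial\mcL$ is any measurable selection of a subgradient. The expected objective $\bar\mcL$ is defined through loss differences, so $Y$ needs no moments. Let $\theta^*$ minimize $\bar\mcL$ and put $\varepsilon=Y-Z^\tp\theta^*$. We use the centered quantities
\[
x_t=\theta^{(t)}-\theta^*,\qquad F(x)=\bar\mcL(\theta^*+x)-\bar\mcL(\theta^*),\qquad G=\nabla F,\qquad H(x)=\nabla^2F(x).
\]
Write $H=H(0)$, $\lambda=\|H\|$, and $\eta_c=2/\lambda$. The population trajectory is $x^\circ_{t+1}=x^\circ_t-\eta G(x^\circ_t)$ with $x_0^\circ=x_0$.

\subsection{Subgradient increments}

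\begin{assumption}\label{ass:model}
The loss $f$ is convex and $C_f$-Lipschitz. Every unit projection of $Z$ has sub-Gaussian norm at most $C_Z$. Given $Z$, the error $\varepsilon$ has a continuously differentiable density $\rho(\cdot\mid Z)$ with $\rho+|\rho'|\leq C_\rho$.
\end{assumption}

\begin{assumption}\label{ass:convex}
For every $R>0$ there is $\mu_R>0$ such that $H(x)\succeq\mu_RI$ on $\B_R$.
\end{assumption}

These two assumptions and $a_n\to0$ are in force throughout. Let $g=f'_+$, let $\nu=\diff g$, and let $\phi(x)=b-Zg(\varepsilon-Z^\tp x)$ be the scenario subgradient. Then
\[
G(x)=\E\phi(x),\qquad H(x)=\E\Big[ZZ^\tp\int\rho(y+Z^\tp x\mid Z)\,\nu(\diff y)\Big].
\]
Since $G(0)=0$ and $\nu(\R)\leq2C_f$, the map $G$ is bounded and $H(\cdot)$ is bounded and Lipschitz, uniformly in $p$. Write $e(x)=\partial\mcL(\theta^*+x)-G(x)$. The following is Theorem 3 of \citet{chen2026}, applied with response $\varepsilon$ on $\B_R$.

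\begin{lemma}\label{lem:increment}
For every $R>0$ there are $C,\gamma>0$ and an event $\mcE_n$ of probability at least $1-Cn^{-\gamma p}$ on which
\[
|e(x)-e(y)|\leq C\{\sqrt{a_n|x-y|}+a_n\},\qquad |e(x)|\leq C\sqrt{a_n},
\]
for all $x,y\in\B_R$ and all selections of subgradients.
\end{lemma}

\subsection{Symmetry}

\begin{condition}\label{cond:sym}
The expected objective satisfies $F(-x)=F(x)$ for every $x$.
\end{condition}

With $b=0$, this holds if $f$ is even and $\varepsilon$ is conditionally symmetric, for any design and any form of heteroscedasticity. It also holds for every loss, including the pinball loss at any level, if $(\varepsilon,-Z)$ has the distribution of $(\varepsilon,Z)$. Under Condition \ref{cond:sym}, $G$ is odd and $H(\cdot)$ is even. Define
\[
\Psi(x)=|x|^2-\eta F(x).
\]

\begin{lemma}\label{lem:reflect}
Assume Condition \ref{cond:sym}. For any $\eta>0$ and $x,e\in\R^p$, let $x^+=x-\eta\{G(x)+e\}$ and $m=(x+x^+)/2$. If $x,x^+\in\B_R$, then
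\[
\Psi(x^+)\leq\Psi(x)-\eta\mu_R|m|^2+\eta|e|^2/\mu_R.
\]
\end{lemma}

The usual descent inequality controls the difference of consecutive iterates and requires a small step. Lemma \ref{lem:reflect} controls their sum and holds for every step. The critical points of $\Psi$ solve $2w=\eta G(w)$, which says that a population update sends $w$ to $-w$.

\section{Subgradient descent with an arbitrary step size}\label{sec:any}

Define the symmetrized score, its sample mean, and the associated covariance by
\[
\psi(x)=\frac{\phi(x)+\phi(-x)}2,\qquad S_n(x)=\frac1n\sum_{i=1}^n\psi_i(x),\qquad
V(x)=H(x)^{-1}\E[\psi(x)\psi(x)^\tp]H(x)^{-1}.
\]
Condition \ref{cond:sym} gives $\E\psi(x)=0$ for every $x$. The limiting covariance of the SAA solution is $V(0)$ \citep[Theorem 4]{chen2026}. For $f(r)=|r|$ and $b=0$, almost surely
\begin{equation}\label{eq:ladscore}
\psi(x)=-Z\sign(\varepsilon)\,\mathbb I\{|\varepsilon|>|Z^\tp x|\}.
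\end{equation}

\subsection{Averaged iterates}

Let $m_t=(x_t+x_{t+1})/2$ and $\bar\theta_T=T^{-1}\sum_{t<T}\theta^{(t)}$.

\begin{theorem}\label{thm:average}
Assume Condition \ref{cond:sym}, and let $\eta,D>0$ be arbitrary. There are $C,\gamma>0$ such that, for large $n$ and with probability at least $1-Cn^{-\gamma p}$, the following hold for all $T\geq1$, all $|x_0|\leq D$, and all selections of subgradients.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The midpoints satisfy $T^{-1}\sum_{t<T}|m_t|^2\leq C(T^{-1}+a_n)$.
\item The average has the expansion
\[
\Big|\bar\theta_T-\theta^*+\frac1T\sum_{t<T}H(x_t)^{-1}S_n(x_t)\Big|\leq C\big(T^{-1}+a_n^{1/2}T^{-1/4}+a_n^{3/4}\big).
\]
\item Consequently $|\bar\theta_T-\theta^*|\leq C(T^{-1}+\sqrt{a_n})$ and $\bar\mcL(\bar\theta_T)-\bar\mcL(\theta^*)\leq C(T^{-2}+a_n)$.
\end{enumerate}
\end{theorem}

The theorem assumes nothing about the number or stability of cycles. The initialization may depend on the data. The term $a_n$ in the optimality gap is the one obtained by \citet{chen2026} for small steps.

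\begin{remark}
The proof uses the model only through Lemma \ref{lem:increment} and the bounds on $G$ and $H(\cdot)$. \citet[Example 4]{chen2026} verify these for the pairwise objective of rank regression. Its expectation is symmetric for every error distribution independent of the covariates, since a difference of two errors is symmetric. Under Assumption \ref{ass:convex}, Theorem \ref{thm:average} therefore covers rank regression with skewed errors, with $S_n(x)=\{e(x)+e(-x)\}/2$.
\end{remark}

\subsection{Sampling distribution}

A logarithmic number of updates suffices when the population trajectory approaches its cycle geometrically. We then use the output
\[
\tilde\theta_T=\tfrac14\big\{\theta^{(T-1)}+2\theta^{(T)}+\theta^{(T+1)}\big\}.
\]

\begin{condition}\label{cond:cycle}
The initialization is deterministic. There are $w\in\R^p$ and constants $D>0$ and $0<\varrho<1$ such that $|x_0|\leq D$ and $|x^\circ_t-(-1)^tw|\leq D\varrho^t$ for all $t$. Every eigenvalue of $A=I-\eta H(w)$ lies in $[-\varrho,\varrho]\cup\{-1\}$.
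\end{condition}

The stable case is $w=0$. The eigenvalue $-1$ allows a continuum of cycles, as in Example \ref{ex:gauss} below.

\begin{theorem}\label{thm:clt}
Under Conditions \ref{cond:sym} and \ref{cond:cycle}, there are $c,C,\gamma>0$ such that, for large $n$, parts \textup{(i)} and \textup{(ii)} hold with probability at least $1-Cn^{-\gamma p}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $-1$ is not an eigenvalue of $A$, then for every $T\geq c\log n$,
\[
\big|\tilde\theta_T-\theta^*+H(w)^{-1}S_n(w)\big|\leq Ca_n^{3/4}.
\]
\item Otherwise, if $a_n(\log n)^6\to0$, the bound holds with $Ca_n^{3/4}\sqrt{\log n}$ on the right for $c\log n\leq T\leq c'\log n$. Here $c'>c$ is arbitrary and $C$ depends on it.
\item For $T=T_n$ in the respective range, deterministic unit vectors $v_n$ with $\inf_nv_n^\tp V(w)v_n>0$, and $p^3(\log n)^5=o(n)$,
\[
\frac{\sqrt n\,v_n^\tp(\tilde\theta_T-\theta^*)}{\{v_n^\tp V(w)v_n\}^{1/2}}\xrightarrow{d}\mcN(0,1).
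\]
\end{enumerate}
\end{theorem}

Condition \ref{cond:cycle} is generic at every step size. Changing the units of the covariates replaces $Z$ by $\diag(s)Z$ with $s\in(0,\infty)^p$, and this preserves Assumptions \ref{ass:model}--\ref{ass:convex} and Condition \ref{cond:sym}.

\begin{proposition}\label{prop:generic}
Fix a model satisfying Condition \ref{cond:sym} and any $\eta>0$. For Lebesgue-almost every $s\in(0,\infty)^p$, the model with covariates $\diag(s)Z$ satisfies Condition \ref{cond:cycle} with $\|A\|<1$ for almost every initialization.
\end{proposition}

The inequality $\|A\|<1$ forces $w\neq0$ whenever $\eta$ exceeds the threshold of the rescaled model. In that case every late iterate is inconsistent, while $\tilde\theta_T$ is $\sqrt n$-consistent and asymptotically normal.

\subsection{Applications}

Both examples use $f(r)=|r|$ and $b=0$. Let $N$ be standard normal and independent of $\varepsilon$, with distribution function $\Phi$ and density $\varphi$.

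\begin{example}\label{ex:location}
Let $Z=1$ and $\varepsilon\sim\mcN(0,1)$, so that $\eta_c=\sqrt{2\pi}$. For every $\eta>\eta_c$ and almost every initialization, Theorem \ref{thm:clt}\textup{(i)} applies with
\[
2|w|=\eta\{2\Phi(|w|)-1\},\quad w\neq0,\qquad V(w)=\frac{1-\Phi(|w|)}{2\varphi(w)^2}.
\]
At $\eta\approx1.063\,\eta_c$ we have $|w|\approx0.612$ and $V(w)\approx1.235$. The sample median has variance $V(0)=\pi/2\approx1.571$.
\end{example}

\begin{example}\label{ex:gauss}
Let $Z\sim\mcN(0,I_p)$, and let $\varepsilon$ be independent of $Z$ with a fixed unimodal density $\rho$ whose mode is zero. The density need not be symmetric. Here $\eta_c=1/\rho(0)$, and for each $\eta>\eta_c$ there is a unique $h>0$ with $\eta\,\E\rho(hN)=1$. For almost every $d>0$, Condition \ref{cond:cycle} holds whenever $|x_0|=d$, with $w=\pm hx_0/d$ and constants independent of $p$. Every unit vector $v\perp x_0$ has
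\[
v^\tp V(w)v=\frac{\eta^2}4\Pr(|\varepsilon|>h|N|).
\]
The probability on the right is the chance that a residual keeps its sign along the cycle. No density value appears, because the oscillation sets the curvature in these directions to $2/\eta$. For standard normal errors, $\eta=\eta_c\sqrt{1+h^2}$ and the variance is $(1+h^2)\arctan(1/h)$. It is below the SAA variance $\pi/2$ exactly when $\eta_c<\eta<\sqrt2\,\eta_c$.
\end{example}

\section{Step sizes near the threshold}\label{sec:near}

The model is fixed in this section. The following assumption makes $F$ four times continuously differentiable.

\begin{assumption}\label{ass:near}
The density $\rho(\cdot\mid Z)$ has a continuous, uniformly bounded second derivative. The eigenvalue $\lambda$ of $H$ is simple, with unit eigenvector $u$. With $q=\nabla^3F(0)[u,u,\cdot]$,
\[
\kappa=3q^\tp H^{-1}q-\nabla^4F(0)[u,u,u,u]>0.
\]
\end{assumption}

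The inequality $\kappa>0$ is the criterion for stable oscillations in \citet{mulayoff2026}. The kinks of the loss enter both results below through one matrix,
\[
\Gamma=\E\big[J(Z)\,|Z^\tp u|\,ZZ^\tp\big],\qquad J(Z)=\sum_y\nu(\{y\})^2\rho(y\mid Z).
\]
It vanishes when $f$ is differentiable.

\subsection{Improvement on the SAA solution}

\begin{theorem}\label{thm:gain}
Impose Condition \ref{cond:sym} and Assumption \ref{ass:near}, and suppose $\langle G(x),x\rangle<\lambda|x|^2$ for all $x\neq0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\eta<\eta_c$, Theorem \ref{thm:clt}\textup{(i)} applies with $w=0$ for every initialization.
\item There is $\eta_1>\eta_c$ such that, for all but countably many $\eta\in(\eta_c,\eta_1)$, Theorem \ref{thm:clt}\textup{(i)} applies with $w\neq0$ for almost every initialization. As $\eta\downarrow\eta_c$, uniformly over these initializations,
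\[
V(w)=V(0)-\Big\{\frac{3\lambda}{2\kappa}\Big(\frac\eta{\eta_c}-1\Big)\Big\}^{1/2}\big\{H^{-1}\Gamma H^{-1}+o(1)\big\}.
\]
In particular, if $\Gamma\succ0$, then $V(w)\prec V(0)$ for $\eta$ close enough to $\eta_c$.
\end{enumerate}
\end{theorem}

Consider median regression with symmetric unimodal conditional densities and $\rho''(0\mid Z)<0$. Then $\kappa=-2\E[\rho''(0\mid Z)(Z^\tp u)^4]>0$, and
\[
\langle G(x),x\rangle=2\E\Big[Z^\tp x\int_0^{Z^\tp x}\rho(y\mid Z)\diff y\Big]<x^\tp Hx\qquad(x\neq0).
\]
Moreover $J(Z)=4\rho(0\mid Z)$, so $\Gamma\succ0$ if $\Pr(Z^\tp u=0)=0$. For such designs with $\lambda$ simple, an unstable step size beats every stable one in every contrast. The gain comes from the symmetry of the errors, which the SAA solution does not exploit.

\subsection{The critical window}

We now drop Condition \ref{cond:sym}. Let $B$ be a standard Brownian motion and put $\sigma^2=2u^\tp\Gamma u$. For $\tau\in\R$, define
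\[
X(r)=\sigma B(r)+2\lambda\tau r-\frac\kappa3r^3,\qquad \mcR=\sup\{r\geq0:X(r)=0\}.
\]

\begin{theorem}\label{thm:critical}
Impose Assumption \ref{ass:near}, suppose $\sigma>0$, and run \eqref{eq:method} with $\eta=\eta_c(1+\tau n^{-2/5})$. Fix an initialization whose population trajectory with step size $\eta_c$ converges to zero, but not at a geometric rate. If $T/n^{2/5}\to\infty$, then
\[
\Big(n^{1/5}|\theta^{(T)}-\theta^*|,\ n^{2/5}(\tilde\theta_T-\theta^*)\Big)\xrightarrow{d}\Big(\mcR,\ -\tfrac12\mcR^2H^{-1}q\Big).
\]
The variable $\mcR$ is positive and finite almost surely. The admissible initializations include a nonempty open set.
\end{theorem}

The amplitude is of order $n^{-1/5}$ even for $\tau<0$, when the population solution is still stable. For small steps, by comparison, \citet{chen2026} bound the oscillation by $O(a_n)$. At $\tau=0$, Brownian scaling gives $\mcR$ the law of $(3\sigma/\kappa)^{2/5}$ times the last solution of $B(r)=r^3$.

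For a scalar quantile or newsvendor problem, with $Z=1$ and the pinball loss,
\[
\lambda=\rho(0),\qquad q=\rho'(0),\qquad \kappa=3\rho'(0)^2/\rho(0)-\rho''(0),\qquad\sigma^2=2\rho(0).
\]
Thus $\kappa>0$ whenever $(\log\rho)''(0)<0$. If the density has nonzero slope at the target quantile, the averaged iterate has error of exact order $n^{-2/5}$, and the limit lies on one side of the target.

\section{Conclusion}

For symmetric problems, the stability threshold does not limit the step sizes that support inference. It marks the point at which subgradient descent begins to compute a different estimator, and the kinks of the loss can make that estimator more accurate than the SAA solution. For skewed problems, the root-$n$ rate is already lost at the threshold.

Several questions remain. We have not determined the limit law for the exceptional scalings in Proposition \ref{prop:generic}, although Theorem \ref{thm:average} still applies to them. We do not claim that the dimension condition in Theorem \ref{thm:clt} is sharp. The reflection inequality uses the form of the plain update, and momentum methods need a different argument.

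\appendix
\section{Arbitrary step sizes}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:reflect}]
We have $|x^+|^2-|x|^2=-2\eta\langle G(x)+e,m\rangle$ and $F(x^+)=F(-x^+)$. Hence
\[
\Psi(x^+)-\Psi(x)=-\eta\big\{F(-x^+)-F(x)-\langle G(x),-x^+-x\rangle\big\}-2\eta\langle e,m\rangle .
\]
Strong convexity on $\B_R$ bounds the expression in braces below by $2\mu_R|m|^2$. Now use $2|e||m|\leq\mu_R|m|^2+|e|^2/\mu_R$.
\end{proof}

\begin{lemma}\label{lem:contain}
Given $D,\bar\eta>0$, there is $R$ with the following property. If $\eta\leq\bar\eta$ and $|x_0|\leq D$, then $x^\circ_t\in\B_R$ for all $t$. For large $n$, also $x_t\in\B_R$ for all $t$ on the event $\mcE_n$ associated with $R$.
\end{lemma}

\begin{proof}
Let $M=1+\sup|G|$, $R_1=\max\{1,\bar\eta M^2/\mu_1\}$, and $R=\max\{D,R_1+\bar\eta M\}$. Monotonicity of $G$ along rays gives $\langle G(x),x\rangle\geq\mu_1|x|$ for $|x|\geq1$. Consider $x^+=x-\eta\{G(x)+e\}$ with $|e|\leq\min\{1,\mu_1/2\}$. If $|x|\geq R_1$, then $|x^+|^2\leq|x|^2-\eta\mu_1|x|+\eta^2M^2\leq|x|^2$. Otherwise $|x^+|\leq R_1+\eta M$. Induction and Lemma \ref{lem:increment} finish the proof.
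\end{proof}

From now on, $\mcE_n$ refers to this radius.

\subsection{Proofs of the expansions}

Both proofs start from the identity
\begin{equation}\label{eq:mid}
m_{t+1}=m_t-\frac\eta2\{G(x_t)+G(x_{t+1})\}-\frac\eta2\{e(x_t)+e(x_{t+1})\}.
\end{equation}
Since $G$ is odd, $2S_n(x)=e(x)+e(-x)$ for the selection $g=f'_+$. On $\mcE_n$, another selection changes this sum by $O(a_n)$, and $|S_n(x)|\leq C\sqrt{a_n}$ on $\B_R$.

\begin{proof}[Proof of Theorem \ref{thm:average}]
Work on $\mcE_n$. Sum Lemma \ref{lem:reflect} over $t<T$. The function $\Psi$ is bounded on $\B_R$ and $|e(x_t)|^2\leq Ca_n$, which gives part (i).

Write $H_t=H(x_t)=H(-x_t)$. Since $x_{t+1}=-x_t+2m_t$, Taylor's formula and Lemma \ref{lem:increment} give
\[
G(x_t)+G(x_{t+1})=2H_tm_t+O(|m_t|^2),\qquad
e(x_t)+e(x_{t+1})=2S_n(x_t)+O(\sqrt{a_n|m_t|}+a_n).
\]
Substituting in \eqref{eq:mid} and using $\|H_t^{-1}\|\leq1/\mu_R$, we obtain
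\begin{equation}\label{eq:solve}
m_t+H_t^{-1}S_n(x_t)=\eta^{-1}H_t^{-1}(m_t-m_{t+1})+O(|m_t|^2+\sqrt{a_n|m_t|}+a_n).
\end{equation}
The Hessian is even and Lipschitz, so $\|H_t^{-1}-H_{t-1}^{-1}\|\leq C|m_{t-1}|$. Summation by parts yields
\[
\Big|\sum_{t<T}H_t^{-1}(m_t-m_{t+1})\Big|
=\Big|H_0^{-1}m_0-H_{T-1}^{-1}m_T+\sum_{t=1}^{T-1}(H_t^{-1}-H_{t-1}^{-1})m_t\Big|
\leq C+C\sum_{t<T}|m_t|^2 .
\]
By Jensen's inequality and part (i), $T^{-1}\sum_{t<T}|m_t|^{1/2}\leq C(T^{-1/4}+a_n^{1/4})$. Also $T^{-1}\sum_{t<T}m_t=\bar\theta_T-\theta^*+(x_T-x_0)/(2T)$. Averaging \eqref{eq:solve} proves part (ii). Part (iii) follows from the bound on $S_n$ and $F(x)\leq C|x|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Work on $\mcE_n$. Put $\ell=1$ in part (i) and $\ell=\log n$ in part (ii).

\noindent\textbf{Step 1. Comparison with the population trajectory.}
Let $\Delta_t=x_t-x_t^\circ$. Evenness of the Hessian gives $\|I-\eta H(x_t^\circ)\|\leq\|A\|+C\varrho^t$. Therefore
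\[
|\Delta_{t+1}|\leq(\|A\|+C\varrho^t+C|\Delta_t|)\,|\Delta_t|+C\sqrt{a_n},\qquad\Delta_0=0.
\]
In part (i), as long as $C|\Delta_t|\leq(1-\varrho)/2$, a product of $j$ consecutive factors in parentheses is $O\{((1+\varrho)/2)^j\}$. Induction gives $|\Delta_t|=O(\sqrt{a_n})$ for all $t$. In part (ii), as long as $|\Delta_t|\leq1/T$, such products up to time $T+1$ are bounded. This gives $|\Delta_t|=O(T\sqrt{a_n})$, which is $o(1/T)$ and closes the induction.

Choose $c$ so that $\varrho^{T/2-1}\leq1/n$, and let $t_0=\lfloor T/2\rfloor$. In both cases,
\[
|x_t-(-1)^tw|\leq C\ell\sqrt{a_n},\qquad t_0\leq t\leq T+1.
\]

\noindent\textbf{Step 2. The recursion for the midpoints.}
Expand $G$ at $\pm w$ in \eqref{eq:mid}, using $G(w)+G(-w)=0$ and $H(-w)=H(w)$. Apply Lemma \ref{lem:increment} at the same two points. The vectors $N_t=m_t+H(w)^{-1}S_n(w)$ then satisfy
\[
N_{t+1}=AN_t+r_t,\qquad |r_t|\leq C(\ell^2a_n+\ell^{1/2}a_n^{3/4})\leq C\ell^{1/2}a_n^{3/4},\qquad t_0\leq t<T.
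\]
The remainder in the theorem is $(N_{T-1}+N_T)/2$, and
\[
N_{T-1}+N_T=(I+A)A^{T-1-t_0}N_{t_0}+\sum_{t=t_0}^{T-2}(I+A)A^{T-2-t}r_t+r_{T-1}.
\]
The factor $I+A$ removes the eigenvalue $-1$, so $\|(I+A)A^j\|\leq2\varrho^j$. This proves parts (i) and (ii).

\noindent\textbf{Step 3. The normal limit.}
The variables $v_n^\tp H(w)^{-1}\psi_i(w)$ are independent and centered, with bounded third absolute moments. Lyapunov's theorem applies to their sum. The dimension condition gives $a_n^{3/4}\sqrt{n\log n}\to0$, so the remainder is negligible.
\end{proof}

\subsection{Verification of Condition \ref{cond:cycle}}

The second part of the next lemma is a version of the saddle-avoidance argument of \citet{lee2016} for a map that need not be invertible.

\begin{lemma}\label{lem:morse}
Fix a model satisfying Condition \ref{cond:sym}, and suppose every critical point of $\Psi$ is nondegenerate. Then $(-1)^tx_t^\circ$ converges to a critical point $w$ for every $x_0$. If also $\det\{I-\eta H(x)\}\neq0$ for almost every $x$, then Condition \ref{cond:cycle} holds with $\|A\|<1$ for almost every $x_0$.
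\end{lemma}

\begin{proof}
The sequence $y_t=(-1)^tx_t^\circ$ satisfies $y_{t+1}=\Lambda(y_t)$, where $\Lambda(y)=y-\nabla\Psi(y)$. It is bounded by Lemma \ref{lem:contain}. Lemma \ref{lem:reflect} with $e=0$ gives $\sum_t|y_{t+1}-y_t|^2<\infty$. Its limit points therefore form a connected set of critical points. These are isolated, so $y_t$ converges to one of them.

The Jacobian of $\Lambda$ at a critical point $w$ is $-A$. Every eigenvalue of $A$ is below one by Assumption \ref{ass:convex}, and differs from $-1$ by nondegeneracy. If $\|A\|<1$, convergence to $w$ is geometric and Condition \ref{cond:cycle} holds.

Suppose $\|A\|>1$. Let $\Pi$ project onto the eigenspaces with eigenvalues of modulus greater than one, and let these moduli exceed $1+4\epsilon$ with $\epsilon>0$. Take a closed ball about $w$ on which the Jacobian is within $\epsilon$ of $-A$. Let $\Delta$ be the difference of two points in this ball and $\Delta^+$ the difference of their images. If $|(I-\Pi)\Delta|\leq|\Pi\Delta|$, then
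\[
|\Pi\Delta^+|\geq(1+2\epsilon)|\Pi\Delta|\geq|(I-\Pi)\Delta^+|.
\]
Two orbits whose initial difference is a nonzero vector in the range of $\Pi$ thus cannot both remain in the ball. By Fubini's theorem, the closed set of points whose orbits remain there is null.

The determinant hypothesis makes $\Lambda$ a local diffeomorphism outside a null set, so preimages of null sets are null. Hence the set of initializations attracted to $w$ is null. There are only countably many critical points, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
The rescaled objective is $x\mapsto F(\diag(s)x)$. Put $y=\diag(s)x$ and $d_j=2/(\eta s_j^2)$. The critical points of the rescaled potential solve $G(y)=\diag(d)y$. Such a point is nondegenerate exactly when $H(y)-\diag(d)$ is invertible. It suffices to verify the hypotheses of Lemma \ref{lem:morse} for almost every $d$.

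Fix $\mathcal J\subseteq\{1,\dots,p\}$ and consider critical points with support exactly $\mathcal J$. They solve
\[
\big(G_j(y)/y_j\big)_{j\in\mathcal J}=d_{\mathcal J}.
\]
The left side is a $C^1$ map from an open subset of $\R^{\mathcal J}$ to $\R^{\mathcal J}$. At a solution, its Jacobian is $\diag(y_{\mathcal J})^{-1}\{H(y)-\diag(d)\}_{\mathcal J\times\mathcal J}$. By Sard's theorem, for almost every $d_{\mathcal J}$ this matrix is invertible at every solution, and the solutions are countable. For each solution, $\det\{H(y)-\diag(d)\}$ is a polynomial in the remaining coordinates of $d$. The coefficient of their product is, up to sign, the nonzero determinant of the $\mathcal J\times\mathcal J$ block, read as one if $\mathcal J$ is empty. The polynomial is therefore nonzero almost everywhere. The set of $d$ with a degenerate critical point of support $\mathcal J$ is $\sigma$-compact, and Fubini's theorem shows that it is null.

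The determinant hypothesis reads $\det\{H(y)-\diag(d)/2\}\neq0$. For each $y$ this holds for almost every $d$. By Fubini's theorem again, for almost every $d$ it holds for almost every $y$.
\end{proof}

\begin{proof}[Proof of the conclusions in Examples \ref{ex:location} and \ref{ex:gauss}]
In Example \ref{ex:location}, $G=2\Phi-1$ is bounded and strictly concave on $(0,\infty)$. For $\eta>\eta_c$, the critical points are zero and one pair $\pm w$, with $G'(w)<2/\eta<G'(0)$. The derivative $G'=2\varphi$ takes each value at most twice. Lemma \ref{lem:morse} and \eqref{eq:ladscore} give the claims.

In Example \ref{ex:gauss}, Gaussian integration by parts gives $G(x)=c_0(|x|)x$, where $c_0(h)=2\E\rho(hN)$. At $|x|=h$, the Hessian has eigenvalue $c_0(h)$ on $x^\perp$ and eigenvalue
\[
c_1(h)=2\E[N^2\rho(hN)]=c_0(h)+hc_0'(h)
\]
along $x$. Both are positive and continuous, so Assumption \ref{ass:convex} holds uniformly in $p$. For $h>0$, unimodality gives $c_1(h)-c_0(h)=\operatorname{Cov}\{N^2,\rho(hN)+\rho(-hN)\}<0$. Thus $c_0$ decreases strictly from $2\rho(0)$ to zero, and $\eta c_0(h)=2$ has a unique root.

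The population trajectory stays on the line through $x_0$, where it follows the recursion for $p=1$. That recursion has the nondegenerate critical points $0$ and $\pm h$. The function $c_1(h)=2h^{-3}\int y^2\varphi(y/h)\rho(y)\diff y$ is analytic and nonconstant on $(0,\infty)$. Lemma \ref{lem:morse} with $p=1$ therefore gives geometric convergence to the cycle $\pm h$ for almost every $d$. In dimension $p$, the matrix $A$ equals $-I$ on $x_0^\perp$ and has the eigenvalue $1-\eta c_1(h)\in(-1,1)$ along $x_0$. This verifies Condition \ref{cond:cycle}. The variance formula follows from \eqref{eq:ladscore}, the identity $H(w)^{-1}v=\eta v/2$, and the independence of $v^\tp Z$ and $w^\tp Z$.

For normal errors, $\E\rho(hN)=\{2\pi(1+h^2)\}^{-1/2}$ and $\Pr(|\varepsilon|>h|N|)=(2/\pi)\arctan(1/h)$. With $h=\cot\vartheta$, the variance is $\vartheta/\sin^2\vartheta$. The function $\sin^2\vartheta$ equals $2\vartheta/\pi$ at $0$, $\pi/4$, and $\pi/2$. It is strictly convex between the first two points and strictly concave between the last two. The variance is therefore below $\pi/2$ exactly when $0<h<1$.
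\end{proof}

\section{Step sizes near the threshold}

\subsection{The contribution of the kinks}

For $s\geq0$, put $Q(s)=g(\varepsilon+s)-g(\varepsilon-s)$. This is a bounded nondecreasing function of $s$.

\begin{lemma}\label{lem:kink}
For $0\leq r_1\leq r_2$ and $h>0$, the quantity $h^{-1}\E[\{Q(hr_2)-Q(hr_1)\}^2\mid Z]$ is at most $C(r_2-r_1)$. As $h\downarrow0$, it converges to $2(r_2-r_1)J(Z)$.
\end{lemma}

\begin{proof}
Let $\mathcal I=(-hr_2,-hr_1]\cup(hr_1,hr_2]$. The quantity equals
\[
\iint h^{-1}\Pr(y-\varepsilon\in\mathcal I,\ y'-\varepsilon\in\mathcal I\mid Z)\,\nu(\diff y)\nu(\diff y').
\]
The integrand is at most $2C_\rho(r_2-r_1)$. It vanishes for small $h$ if $y\neq y'$, and tends to $2(r_2-r_1)\rho(y\mid Z)$ if $y=y'$. On the diagonal, $\nu\otimes\nu$ consists of the masses $\nu(\{y\})^2$. Dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
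A critical point of $\Psi$ satisfies $\langle G(w),w\rangle=(2/\eta)|w|^2$. For $\eta\leq\eta_c$, the hypothesis forces $w=0$. Since $\|I-\eta H\|<1$ for $\eta<\eta_c$, Lemma \ref{lem:morse} gives part (i).

\noindent\textbf{Step 1. The cycles.}
Critical points satisfy $|w|\leq\eta\sup|G|/2$. As $\eta\downarrow\eta_c$, each of their limit points is critical at $\eta_c$, so they tend to zero uniformly. Symmetry gives $\nabla^3F(0)=0$. A nonzero critical point $w=\alpha u+z$, with $z\perp u$, thus solves
\[
(2/\eta)w=Hw+\tfrac16\nabla^4F(0)[w,w,w,\cdot]+o(|w|^3).
\]
Projection onto $u^\perp$ gives $z=O(|w|^3)$, because $\lambda$ is simple. Projection onto $u$ then gives $\lambda-2/\eta=\kappa\alpha^2/6+o(\alpha^2)$. Hence
\begin{equation}\label{eq:amplitude}
|w|^2=\frac{6\lambda}\kappa\Big(\frac\eta{\eta_c}-1\Big)\{1+o(1)\}.
\end{equation}
Also $H(w)=H+\frac12\nabla^4F(0)[w,w,\cdot,\cdot]+o(|w|^2)$. Its largest eigenvalue is
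\[
\lambda-\kappa\alpha^2/2+o(\alpha^2)=2/\eta-\kappa\alpha^2/3+o(\alpha^2)<2/\eta .
\]
For $\eta$ close to $\eta_c$, every nonzero critical point is therefore nondegenerate. The origin is nondegenerate too, and has $\|A\|>1$.

Each $x$ lies in at most $p$ of the sets $\{x:\det(I-\eta H(x))=0\}$, $\eta>0$. Only countably many of these sets can have positive measure. For every other $\eta$ near $\eta_c$, Lemma \ref{lem:morse} gives the first assertion of part (ii).

\noindent\textbf{Step 2. The covariance.}
Let $M(x)=\E[\phi(x)\phi(x)^\tp]$. The parallelogram identity gives
\[
\E[\psi(w)\psi(w)^\tp]=\tfrac12\{M(w)+M(-w)\}-\tfrac14\E\big[Q(|Z^\tp w|)^2ZZ^\tp\big].
\]
Both $k=g$ and $k=g^2$ are right-continuous with bounded variation, and
\[
\E[k(\varepsilon-s)\mid Z]=k(-\infty)+\int\Pr(\varepsilon\geq y+s\mid Z)\,\diff k(y).
\]
This expression has a bounded second derivative in $s$. Thus $M(w)+M(-w)=2M(0)+O(|w|^2)$. Lemma \ref{lem:kink}, the bound $z=O(|w|^3)$, and dominated convergence give $\E[Q(|Z^\tp w|)^2ZZ^\tp]=2|w|\{\Gamma+o(1)\}$. Since $H(w)=H+O(|w|^2)$,
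\[
V(w)=V(0)-\tfrac12|w|\{H^{-1}\Gamma H^{-1}+o(1)\}.
\]
Now substitute \eqref{eq:amplitude}.
\end{proof}

\subsection{Two updates near the threshold}

Let $P=I-uu^\tp$ and $k=-H^{-1}Pq/2$. We write a point as
\[
x=\alpha u+\alpha^2k+\zeta,\qquad \zeta\perp u,
\]
and attach the indices of $x$ to its coordinates $\alpha$ and $\zeta$. The next lemma is the usual normal form of a period-doubling bifurcation, with the perturbations retained. Its $O$-constants depend only on $F$.

\begin{lemma}\label{lem:twostep}
For every $\omega\in(0,1)$ there is $\beta\in(0,\omega)$ with the following property. Let $\eta=\eta_c(1+\delta)$, $x^+=x-\eta\{G(x)+e\}$, and $x^{++}=x^+-\eta\{G(x^+)+e^+\}$. Suppose
\[
0<|\alpha|\leq\beta,\qquad|\zeta|\leq\omega\alpha^2,\qquad|\delta|\leq\beta|\alpha|,\qquad|e|+|e^+|\leq\beta\alpha^2.
\]
Then $\alpha^{++}/\alpha\geq1/2$, $|\zeta^{++}|\leq\omega(\alpha^{++})^2$, and $|x-\alpha u|+|x^++\alpha u|=O(\alpha^2)$. Moreover,
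\begin{align}
\alpha^{++}-\alpha&=\eta_c\big\{2\lambda\delta\alpha-\tfrac\kappa3\alpha^3+u^\tp(e-e^+)+O(\omega|\alpha|^3)\big\},\label{eq:twostep}\\
\tfrac14(x+2x^++x^{++})&=-\tfrac12\alpha^2H^{-1}q+O(\omega\alpha^2).\label{eq:center}
\end{align}
\end{lemma}

\begin{proof}
Write $q_1=u^\tp q$ and $F_4=\nabla^4F(0)[u,u,u,u]$. Since $Hk+q/2=q_1u/2$, Taylor's formula gives, for small $\beta$,
\[
PG(x)=H\zeta+O(|\alpha|^3),\qquad
u^\tp G(x)=\lambda\alpha+\tfrac12q_1\alpha^2+(q^\tp k+\tfrac16F_4)\alpha^3+O(\omega|\alpha|^3).
\]
Set $b_2=-q_1/\lambda$ and $b_3=-(2q^\tp k+F_4/3)/\lambda$, so that $b_3+b_2^2=\kappa/(3\lambda)$. Then
\begin{align*}
\alpha^+&=-(1+2\delta)\alpha+b_2\alpha^2+b_3\alpha^3-\eta_cu^\tp e+O(\omega|\alpha|^3),\\
\zeta^+&=(I-\eta H)\zeta+O(\beta\alpha^2).
\end{align*}
In particular $\alpha^+=-\alpha+b_2\alpha^2+O(\omega\alpha^2)$. For $\eta$ near $\eta_c$, the norm of $I-\eta H$ on $u^\perp$ is at most some $\gamma_0<1$. Taking $\beta$ small relative to $\omega$ therefore gives $|\zeta^+|\leq\omega(\alpha^+)^2$. The point $x^+$ satisfies the hypotheses with $2\beta$ in place of $\beta$, so the same formulas hold for the second update. This proves the first three claims.

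Substitute $(\alpha^+)^2=\alpha^2-2b_2\alpha^3+O(\omega|\alpha|^3)$ and $(\alpha^+)^3=-\alpha^3+O(\omega|\alpha|^3)$ in the formula for $\alpha^{++}$. The quadratic terms cancel, and
\[
\alpha^{++}=(1+4\delta)\alpha-2(b_3+b_2^2)\alpha^3+\eta_cu^\tp(e-e^+)+O(\omega|\alpha|^3).
\]
This is \eqref{eq:twostep}. Finally, $x+x^+$ and $x^++x^{++}$ both equal $\alpha^2(b_2u+2k)+O(\omega\alpha^2)$, and $b_2u+2k=-H^{-1}q$.
\end{proof}

\begin{lemma}\label{lem:entry}
If a population trajectory with step size $\eta_c$ converges to zero, but not at a geometric rate, then $\alpha_t^\circ\neq0$ for large $t$ and $|\zeta_t^\circ|/(\alpha_t^\circ)^2\to0$. The initializations of such trajectories include a nonempty open set.
\end{lemma}

\begin{proof}
For any small $x$, Taylor's formula gives $PG(x)=H\zeta+O(|\alpha|^3+|x||\zeta|)$. Near zero, a population update therefore satisfies, for some $\gamma_1<1$,
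\[
|\alpha^++\alpha|\leq C(\alpha^2+|\zeta|^2),\qquad|\zeta^+|\leq\gamma_1|\zeta|+C|\alpha|^3.
\]
If $|\alpha^\circ_t|\leq|\zeta^\circ_t|$ for all large $t$, the second inequality gives geometric convergence. Hence $|\zeta^\circ_t|<|\alpha^\circ_t|$ at arbitrarily late times. The two inequalities preserve this relation near zero and then give $|\alpha^\circ_{t+1}|/|\alpha^\circ_t|\to1$. The ratio $\chi_t=|\zeta^\circ_t|/(\alpha^\circ_t)^2$ satisfies $\chi_{t+1}\leq\{\gamma_1+o(1)\}\chi_t+o(1)$, so it tends to zero.

For the last claim, apply Lemma \ref{lem:twostep} repeatedly with small $\omega$, $\delta=0$, and $e=e^+=0$. From any point of $\{0<|\alpha|<\beta,\ |\zeta|<\omega\alpha^2\}$, every two updates decrease $|\alpha|$ by an amount of order $|\alpha|^3$. Thus $|x^\circ_t|$ is of order $t^{-1/2}$.
\end{proof}

\subsection{The limit in the critical window}

Put $h=n^{-1/5}$. Using the selection $g=f'_+$, define the odd function $W_n(\alpha)=u^\tp\{e(\alpha u)-e(-\alpha u)\}$ and the process
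\[
X_n(r)=h^{-3}W_n(hr)+2\lambda\tau r-\frac\kappa3r^3 .
\]

\begin{lemma}\label{lem:brownian}
For every $K$, the process $X_n$ converges weakly to $X$ in the uniform norm on $[0,K]$. For large $K$ and every $n$,
\[
\Pr\{X_n(r)>-\kappa r^3/6\text{ for some }r\geq K\}\leq CK^{-5/2}.
\]
\end{lemma}

\begin{proof}
We use two results from \citet[Corollary 19.35 and Theorem 19.28]{vdv1998}. First, the expected supremum of an empirical process is at most a universal multiple of the $L_2$ bracketing integral of its class, taken up to the norm of the envelope. Second, empirical processes indexed by classes $\{f_{n,r}:r\in[0,K]\}$ converge weakly to a Gaussian process under four conditions. The covariances converge, the envelopes satisfy the Lindeberg condition, the maps $r\mapsto f_{n,r}$ are equicontinuous in $L_2$, and the bracketing integrals up to $\epsilon$ tend to zero with $\epsilon$ uniformly in $n$.

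Let $U=|Z^\tp u|$ and $f_{n,r}=h^{-1/2}UQ(hrU)$. Since $n^{-1/2}=h^{5/2}$, the variable $h^{-3}W_n(hr)$ is the empirical process evaluated at $f_{n,r}$. These functions are nondecreasing in $r$, with $f_{n,0}=0$ and $\E f_{n,r}=O(h^{1/2})$ for each $r$. By Lemma \ref{lem:kink},
\[
\E(f_{n,r}-f_{n,r'})^2\leq C|r-r'|,\qquad \E(f_{n,r}-f_{n,r'})^2\to\sigma^2|r-r'|.
\]
The covariances therefore converge to those of $\sigma B$. By monotonicity, $1+CK/\epsilon^2$ brackets of size $\epsilon$ cover the class. The envelope satisfies $\E f_{n,K}^2\leq CK$ and $\E f_{n,K}^4=O(1/h)=o(n)$, which gives the Lindeberg condition. This proves weak convergence.

The maximal inequality gives $\E\sup_{r\leq K}|h^{-3}W_n(hr)|\leq C\sqrt K$ for every $K$. Apply Markov's inequality on the intervals $[2^jK,2^{j+1}K]$ and sum over $j\geq0$. Outside an event of probability $CK^{-5/2}$, we have $|h^{-3}W_n(hr)|\leq\kappa r^3/12$ for all $r\geq K$. For large $K$, the linear term obeys the same bound.
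\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Almost surely, $X$ takes positive values arbitrarily close to zero and tends to $-\infty$. Hence $0<\mcR<\infty$. The claim about initializations is in Lemma \ref{lem:entry}. Fix a small $s>0$, a large $K$, and a small $\xi>0$.

\noindent\textbf{Step 1. A scalar recursion.}
Let $\omega$ be small and take $\beta$ from Lemma \ref{lem:twostep}. By Lemma \ref{lem:entry}, the population trajectory with step size $\eta_c$ lies in the open set $\{0<|\alpha|<\beta,\ |\zeta|<\omega\alpha^2\}$ at two consecutive fixed times. Let $t_0$ be the one with the parity of $T-1$. At a fixed time, the sample iterate converges to this population iterate on $\mcE_n$. For large $n$, the point $x_{t_0}$ therefore lies in the same set, with $|\alpha_{t_0}|$ bounded away from zero.

Put $r_j=|\alpha_{t_0+2j}|/h$. We have $\delta=\tau h^2$ and $|e(x_t)|\leq C\sqrt{a_n}=o(h^2)$. Lemma \ref{lem:twostep} thus applies to successive pairs of updates as long as $s/2\leq r_j\leq\beta/h$. In that range, Lemma \ref{lem:increment} and $|x-\alpha u|+|x^++\alpha u|=O(\alpha^2)$ give
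\[
u^\tp(e-e^+)=W_n(\alpha)+O(|\alpha|\sqrt{a_n}+a_n)=W_n(\alpha)+o(|\alpha|^3).
\]
The function $W_n$ is odd, and $\alpha^{++}$ has the sign of $\alpha$. If $\omega$ is small enough, \eqref{eq:twostep} becomes
\begin{equation}\label{eq:scalar}
r_{j+1}=r_j+\eta_ch^2\{X_n(r_j)+\epsilon_j\},\qquad
|\epsilon_j|\leq\min\Big\{\frac\kappa{12},\frac{\xi}{8K^3}\Big\}r_j^3,\qquad r_{j+1}\geq\frac{r_j}2.
\end{equation}

\noindent\textbf{Step 2. Trapping.}
Let $\mathcal A_n$ be the part of $\mcE_n$ on which the following hold.
\begin{enumerate}[label=(\alph*)]
\item $X_n(r)\leq-\kappa r^3/6$ for every $r\geq K$.
\item On $[0,2K]$, $|X_n|\leq h^{-1/2}$, and $|X_n(r)-X_n(r')|\leq\xi$ whenever $|r-r'|\leq h$.
\item $X_n(r^*)>2\xi$ for some $r^*\in[s,K]$.
\end{enumerate}
Lemma \ref{lem:brownian} gives
\[
\limsup_n\Pr(\mathcal A_n^c)\leq\pi_0:=CK^{-5/2}+\Pr\Big\{\sup_{[s,K]}X\leq2\xi\Big\}.
\]
Work on $\mathcal A_n$ with $n$ large, so that $r_0>2K$. By \eqref{eq:scalar}, a step from $r_j\leq2K$ has length less than $h$. A step from $r_j\geq K$ goes down, and a step from $r_j>2K$ ends above $K$. For any $r^*$ as in (c), a step from $[r^*-h,r^*]$ goes up. Induction shows that \eqref{eq:scalar} remains valid for all $j$ and that
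\begin{equation}\label{eq:lower}
r^*-h\leq r_j\leq r_0\qquad\text{for all }j\text{ and all such }r^*.
\end{equation}

Next let $y\in(s,K)$ and suppose $\sup_{[y,K]}X_n<-2\xi$. Whenever $r_j\geq y$, we have $r_{j+1}\leq r_j-ch^2r_j^3$, with $c>0$ depending on $\xi$ and $K$. Then $r_{j+1}^{-2}\geq r_j^{-2}+2ch^2$, so the sequence falls below $y$ within $O(h^{-2})$ steps. It can never exceed $y+h$ afterwards.

\noindent\textbf{Step 3. The limit law.}
Put $\mcR_n=|\alpha_{T-1}|/h$. Since $Th^2\to\infty$, Step 2 and the portmanteau theorem give, for $s<y<K$,
\begin{align*}
\liminf_n\Pr(\mcR_n\leq y+h)&\geq\Pr\Big\{\sup_{[y,K]}X<-2\xi\Big\}-\pi_0,\\
\liminf_n\Pr(\mcR_n\geq y-h)&\geq\Pr\Big\{\sup_{[y,K]}X>2\xi\Big\}-\pi_0,
\end{align*}
where the second line uses \eqref{eq:lower}. Let $\xi\downarrow0$, then $K\uparrow\infty$, and then $s\downarrow0$, so that $\pi_0\to0$. The variable $\sup_{r\geq y}X(r)$ is the sum of $X(y)$ and an independent variable, so it has no atom at zero. The two right sides therefore tend to $\Pr(\mcR<y)$ and $\Pr(\mcR\geq y)$. As $y>0$ is arbitrary, $\mcR_n\xrightarrow{d}\mcR$.

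On $\mathcal A_n$, Lemma \ref{lem:twostep} applies at time $T-1$. It gives
\[
h^{-1}|x_T|=\mcR_n+O(h\mcR_n^2),\qquad
h^{-2}(\tilde\theta_T-\theta^*)=-\tfrac12\mcR_n^2H^{-1}q+O(\omega\mcR_n^2),
\]
the second by \eqref{eq:center}. Both $\omega$ and $\pi_0$ can be made arbitrarily small, which proves the joint convergence.
\end{proof}

\end{document}
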